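\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE\bf Uniform exponential i-IOSS is equivalent to plug-and-play state estimation for cover-closed classes of Lipschitz networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when detectability of large-scale nonlinear systems can be turned into distributed state estimation. We consider discrete-time subsystems with common bounds on their dimension, degree, and global Lipschitz constant, and any class of networks that is closed under graph covers. An example is the class of all networks that can be assembled from a given library. We prove that exponential incremental input/output-to-state stability (i-IOSS) with common constants is necessary and sufficient for a uniformly robustly exponentially stable observer in which each subsystem knows only its own model and exchanges a bounded number of messages with its neighbors per sample. This observer comes arbitrarily close to any rate and gains that centralized observers guarantee throughout the class. No small-gain condition or restriction on graph growth is needed, but our bound on the local effort is very large. An example shows that closure under covers cannot be omitted. We also prove that the detectability condition is undecidable, already for finite libraries of linear subsystems.
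\end{abstract}

\section{INTRODUCTION}

Power grids, vehicle formations, and modular plants are assembled from many subsystems, and their size and wiring are often unknown when these subsystems are designed. A state estimator for such a system should run on the subsystems themselves, with effort and guarantees that do not deteriorate as the network grows. For centralized estimation, the relevant system property is well understood. Incremental input/output-to-state stability (i-IOSS) is necessary for a robustly stable observer \cite{sontag,allan}, and it is sufficient for full information estimation \cite{knuefer}. Its exponential version underlies the stability theory of moving horizon estimation \cite{schiller}. Gatke, Schiller, and M\"uller \cite{gatke} recently gave small-gain conditions and local linear matrix inequalities (LMIs) for exponential i-IOSS of networks. With finitely many subsystem types, finitely many LMIs can then certify networks of every size.

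Two questions remain. Does size-independent detectability yield a size-independent \emph{distributed} observer? Can a finite test on the subsystem types decide it exactly? Partition-based and plug-and-play estimators for linear systems \cite{farina,riverso} are proved to converge under sufficient conditions on the couplings. Distributed observers for nonlinear networks \cite{noroozi,contraction} start from local observers and impose a small-gain condition. For the related linear-quadratic control problem, near-optimal local controllers exist under uniform stabilizability and detectability on graphs of subexponential growth \cite{shin}. We are not aware of a necessary and sufficient condition for size-independent distributed estimation of nonlinear networks.

In this work, we give such a condition for globally Lipschitz subsystems of bounded dimension and degree. We construct one observer that nearly matches the centralized guarantees on a network whenever these guarantees are attainable on all of its graph covers (Theorem~\ref{th:main}). For a class closed under covers, uniform exponential i-IOSS is therefore equivalent to the existence of a plug-and-play observer (Theorem~\ref{th:iff}). The couplings may be strong, the graphs may be expanders, and the subsystems need not be detectable individually. Without the condition on covers, the answer to the first question is negative. The answer to the second is negative even for linear subsystems (Theorem~\ref{th:undec}).

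Several ingredients come from other fields. Covers describe what anonymous processors cannot distinguish \cite{angluin}, and they realize locally consistent probability distributions \cite{vontobel}. For constraint satisfaction over finite alphabets, the associated linear program characterizes constant-time approximability \cite{yoshida} and solvability in anonymous networks \cite{butti}. The approximation in \cite{yoshida} has an additive error proportional to the network size. An observer, however, needs an error proportional to the actual disturbance, which has unknown magnitude and may be concentrated anywhere. Achieving this over unbounded state spaces, with arbitrarily small loss in the gains, is the main technical task below.

Section~\ref{sec:setup} describes the setting. Section~\ref{sec:main} states and proves the results, Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:con} concludes.

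\subsection{Notation and preliminaries}

The integers in $[a,b]$ are denoted by $\mathbb I_{[a,b]}$. All norms are Euclidean. Dropping a node index means stacking over all nodes, and $\|\xi\|_X^2:=\sum_{i\in X}\|\xi_i\|^2$ for a node set $X$. For a random vector, $\Var(\xi):=\E\|\xi-\E\xi\|^2$, so that $\Var(\xi)\le\E\|\xi-c\|^2$ for every constant $c$. We use Kirszbraun's theorem \cite{kirszbraun}: a $1$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a $1$-Lipschitz extension to the whole space.

\section{SETUP}\label{sec:setup}

A \emph{library} is a finite or infinite set of subsystem types. Type $a$ has $D_a$ ports and the dynamics
\begin{equation}
\begin{aligned}
x_{t+1}&=f_a(x_t,u_t,w_t,z_t),\\
y_t&=h_a(x_t,u_t,w_t,z_t),\qquad v_t=g_a(x_t).
\end{aligned}
\end{equation}
Here $x$ is the state, $u$ a known input from an arbitrary nonempty set, $w$ the disturbance, and $y$ the output. The blocks $v_j$ of $v$ and $z_j$ of $z$ are the signals sent and received at port $j$.

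\begin{assumption}\label{as}
There are $n,D,L\ge1$ such that, for every type, $D_a\le D$, the vectors $x,w,y$ range over Euclidean spaces of dimension at most $n$, and $v_j,z_j\in\mathbb R^n$ (padded with zeros if necessary). For every $u$, the maps $f_a,h_a,g_a$ are $L$-Lipschitz in $(x,w,z)$.
\end{assumption}

A \emph{network} $\Sigma$ consists of nodes $i\in\mathbb I_{[1,M]}$, each with a type, and a partition of their ports into pairs called \emph{links}. A link $\ell=\{(i,j),(i',j')\}$ imposes $z^{(i)}_j=v^{(i')}_{j'}$ and $z^{(i')}_{j'}=v^{(i)}_j$ at all times. The links define a graph, not necessarily connected or simple, with distance $\dist$. The model of \cite{gatke} is the case $v_j=x$.

\begin{definition}[cover]
A cover of $\Sigma$ is obtained by taking $m\ge1$ copies of each node and replacing each link by $m$ links that join the copies of its two ports bijectively. A class of networks is \emph{cover-closed} if it contains all covers of its members.
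\end{definition}

The main example is given by a library and a list stating which ports of which types may be joined. The class of all networks permitted by the list is cover-closed.

Throughout, \emph{constants} means a tuple $(\eta,p,q,r)$ with $\eta\in(0,1)$, $p\ge1$, and $q,r>0$. For a solution $(x,u,w,y)$ of a network and data $(\bar x_0,\bar w,\bar y)$, let
\begin{align}
\mathcal J_t:={}&p\eta^t\|x_0-\bar x_0\|^2\nonumber\\
&+\sum_{k=0}^{t-1}\eta^{t-k-1}\big(q\|w_k-\bar w_k\|^2+r\|y_k-\bar y_k\|^2\big).
\end{align}

\begin{definition}[uniform exponential i-IOSS]
A class of networks is uniformly exponentially i-IOSS if there are constants such that $\|x_t-\bar x_t\|^2\le\mathcal J_t$ for every member, all solutions $(x,u,w,y)$ and $(\bar x,u,\bar w,\bar y)$, and all $t\ge0$.
\end{definition}

Taking square roots in one direction and using the Cauchy--Schwarz inequality in the other shows that this is equivalent to \cite[Def.~1]{gatke} with constants common to the class.

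\begin{definition}[observer]\label{def:obs}
An $(\eta,p,q,r)$-observer for $\Sigma$ is a sequence of maps that assign an estimate $\hat x_t$ to $\bar x_0$ and $(u_k,\bar w_k,\bar y_k)_{k<t}$, such that $\|x_t-\hat x_t\|^2\le\mathcal J_t$ for all admissible data, all solutions with input $u$, and all $t\ge0$.
\end{definition}

The prior $\bar x_0$ and the noisy measurement $\bar y$ are always arbitrary. For the disturbance guess we allow two conventions. In the \emph{incremental} convention every $\bar w$ is admissible, and in the \emph{nominal} convention only $\bar w=0$ is. An observer in this sense may be centralized, depend on the wiring, and use unlimited memory.

\begin{definition}[plug-and-play scheme]
A plug-and-play scheme of complexity $B$ assigns a deterministic program to each type. Every node runs the program of its type, reads only its own components of $\bar x_0,u,\bar w,\bar y$, and outputs its own component of $\hat x_t$. Per sample, it takes part in at most $B$ synchronous rounds, sending at most $B$ real numbers through each port per round. It stores at most $B$ numbers and input values. It performs at most $B$ arithmetic operations, square roots, comparisons, and evaluations of its own $f_a,h_a,g_a$ per sample.
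\end{definition}

\section{DISTRIBUTED ESTIMATION OF THE OVERALL SYSTEM}\label{sec:main}

\subsection{Main results}

\begin{theorem}[from centralized to local]\label{th:main}
Let Assumption~\ref{as} hold and fix either convention. Let constants $(\eta,p,q,r)$, $\hat\eta\in(\eta,1)$, and $\kappa>1$ be given. There is a plug-and-play scheme, of complexity depending only on these numbers and on $n,D,L$, with the following property. If every cover of a network $\Sigma$ has an $(\eta,p,q,r)$-observer, then the scheme is an $(\hat\eta,\kappa p,\kappa q,\kappa r)$-observer for $\Sigma$.
\end{theorem}

\begin{theorem}[exact existence condition]\label{th:iff}
Let Assumption~\ref{as} hold and let $\mathcal N$ be a cover-closed class. In the incremental convention, the following are equivalent:
\begin{itemize}
\item[(i)] $\mathcal N$ is uniformly exponentially i-IOSS.
\item[(ii)] The members of $\mathcal N$ have observers with common constants.
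\item[(iii)] One plug-and-play scheme is an observer for all members of $\mathcal N$, with common constants.
\end{itemize}
The feasible constants in (i) and (ii) are the same. They contain those in (iii) and can be approximated arbitrarily well by them.
\end{theorem}

Both theorems are proved in Section~\ref{sec:err}, after we have treated a single estimation window.

\subsection{Convex relaxation}

Fix a horizon $N\ge1$ and an input sequence. A local trajectory of node $i$ is determined by $\theta_i=(x_0,(w_k,z_k)_{k<N})$, with $z$ regarded as free. We define its endpoint, weighted data, and port signals by
\begin{align*}
e_i(\theta_i)&:=x_N,\\
b_i(\theta_i)&:=\Big(\sqrt{p\eta^N}x_0,\ \big(\eta^{\frac{N-k-1}{2}}(\sqrt q\,w_k,\sqrt r\,y_k)\big)_{k<N}\Big),\\
\sigma_{ij}(\theta_i)&:=\big((v_{j,k})_{k<N},(z_{j,k})_{k<N}\big)\in\mathbb R^{2nN}.
\end{align*}
Let $\sigma_i:=(\sigma_{ij})_j$, and form $\bar b$ from $(\bar x_0,\bar w,\bar y)$ in the same way as $b$. Then $\mathcal J_N=\|b(\theta)-\bar b\|^2$.

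Let $\tau$ exchange the two halves of $\mathbb R^{2nN}$. A family $\alpha=(\alpha_{ij})$ in $\mathbb R^{2nN}$ is \emph{matched} if $\alpha_{ij}=\tau\alpha_{i'j'}$ on every link. Thus $\theta$ is a solution of the network exactly when $\sigma(\theta)$ is matched.

\begin{lemma}\label{lem:lip}
There is $\Lambda\ge1$, depending only on $N,L$ and the constants, such that in every network:
\begin{itemize}
\item[(a)] $e_i,b_i,\sigma_i$ are $\Lambda$-Lipschitz;
\item[(b)] the solution $\theta^0$ generated by $(\bar x_0,\bar w)$ satisfies $\|\theta-\theta^0\|\le\Lambda\|b(\theta)-\bar b\|$ for every solution $\theta$;
\item[(c)] for every $\theta$ and every matched $\alpha$, some solution $\tilde\theta$ satisfies $\|\theta-\tilde\theta\|\le\Lambda\|\alpha-\sigma(\theta)\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows by composing Lipschitz maps. The stacked maps $f,g$ are $L$-Lipschitz, and the wiring reads $z_k=\Pi v_k$ with a permutation matrix $\Pi$. For arbitrary $\theta$, set $\xi_k:=z_k-\Pi v_k$. The differences from a solution $\tilde\theta$ satisfy
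\begin{align*}
\|\Delta z_k\|&\le L\|\Delta x_k\|+\|\xi_k\|,\\
\|\Delta x_{k+1}\|&\le L(\|\Delta x_k\|+\|\Delta w_k\|+\|\Delta z_k\|).
\end{align*}
By induction, $\|\theta-\tilde\theta\|\le C(\|\Delta x_0\|+\|\Delta w\|+\|\xi\|)$ with $C=C(N,L)$. The case $\xi=0$ gives (b). For (c), let $\tilde\theta$ have the same $x_0,w$ as $\theta$, and note that $\|\xi\|\le\sqrt2\|\alpha-\sigma(\theta)\|$.
\end{proof}

Until Theorem~\ref{th:main} is proved, assume that all covers of $\Sigma$, including $\Sigma$ itself, have $(\eta,p,q,r)$-observers. On any cover and for any admissible $\bar b$, there is then an estimate $e^{\rm c}$ with
\begin{equation}\label{eq:central}
\|e(\theta)-e^{\rm c}\|\le\|b(\theta)-\bar b\|\quad\text{for all solutions }\theta.
\end{equation}
For arbitrary $\theta$ and matched $\alpha$, applying (\ref{eq:central}) to the solution from Lemma~\ref{lem:lip}(c) gives
\[
\|e(\theta)-e^{\rm c}\|\le\|b(\theta)-\bar b\|+2\Lambda^2\|\alpha-\sigma(\theta)\|.
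\]
Set $\varepsilon:=(\kappa-1)/3$, $K:=4\Lambda^4(1+1/\varepsilon)$, and
\[
c_i(\theta_i,\alpha_i):=(1+\varepsilon)\|b_i(\theta_i)-\bar b_i\|^2+K\|\alpha_i-\sigma_i(\theta_i)\|^2.
\]
By Young's inequality,
\begin{equation}\label{eq:robust}
\|e(\theta)-e^{\rm c}\|^2\le\sum_i c_i(\theta_i,\alpha_i)\quad\text{if $\alpha$ is matched.}
\end{equation}

A \emph{belief} $\mu=(\mu_i)$ assigns to each node of $\Sigma$ a finitely supported distribution of $(\theta_i,\alpha_i)$. Let $\mu_{ij}$ be the law of $\alpha_{ij}$, and let $\tau\mu_{ij}$ be its image under $\tau$. The belief is \emph{consistent} if $\mu_{ij}=\tau\mu_{i'j'}$ on every link. Consistency is a linear and local condition. The next lemma is the only place where proper covers are used.

\begin{lemma}\label{lem:var}
For all admissible data and every consistent belief,
\begin{equation}\label{eq:var}
\sum_i\Var_{\mu_i}(e_i)\le\sum_i\E_{\mu_i}c_i.
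\end{equation}
\end{lemma}

\begin{proof}
The consistent beliefs supported in given finite sets form a polytope defined by integer coefficients. Its rational points are dense, so we may assume that all probabilities are multiples of $1/m$. Write $\mu_i$ as the uniform distribution on a list $(\theta_i^l,\alpha_i^l)$, $l\in\mathbb I_{[1,m]}$, with repetitions. For each link $\ell=\{(i,j),(i',j')\}$, order its two ends. Consistency provides a permutation $\pi_\ell$ with $\alpha_{ij}^l=\tau\alpha_{i'j'}^{\pi_\ell(l)}$ for all $l$.

Form the cover with nodes $(i,\pi)$, where $\pi$ ranges over all permutations of $\mathbb I_{[1,m]}$, by joining port $j$ of $(i,\pi)$ to port $j'$ of $(i',\pi_\ell\circ\pi)$. Give every copy of $i$ the input and data of $i$, and let $e^{\rm c}$ be the centralized estimate on this cover.

For fixed $l$, assign entry $\pi(l)$ of the list of $i$ to node $(i,\pi)$. The resulting $\alpha$ is matched, so (\ref{eq:robust}) applies. The estimate $e^{\rm c}$ does not depend on $l$, and each node runs through its entire list as $l$ varies. Averaging over $l$ yields
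\[
\sum_{\pi}\sum_i\E_{\mu_i}\|e_i-e^{\rm c}_{(i,\pi)}\|^2\le m!\sum_i\E_{\mu_i}c_i.
\]
Each term on the left is at least $\Var_{\mu_i}(e_i)$.
\end{proof}

Let $\theta^0$ be as in Lemma~\ref{lem:lip}(b), $\alpha^0:=\sigma(\theta^0)$, and $\gamma:=\varepsilon/\Lambda^2$. We will minimize $F(\mu):=\sum_iF_i(\mu_i)$, where
\begin{equation}
F_i(\mu_i):=\E_{\mu_i}\big[c_i+\gamma\|\theta_i-\theta_i^0\|^2\big]-\Var_{\mu_i}(e_i).
\end{equation}
Since $-\Var(e_i)=\|\E e_i\|^2-\E\|e_i\|^2$, the function $F$ is convex and quadratic in the probabilities. Subtracting the variance is a device from classical proofs of Kirszbraun's theorem, and it is what preserves the gains.

\subsection{Local algorithm}

For an integer $R\ge1$ to be chosen later, set
\[
H^2:=R(2D)^R,\qquad \delta^{-2}:=R(D+1)^R.
\]
In dimension $m$, let $\mathcal G(s)$ be the set of points of $(\delta/\sqrt m)\mathbb Z^m$ with norm at most $s$. Rounding coordinates toward zero moves a vector of norm at most $s$ into $\mathcal G(s)$, by a distance of at most $\delta$. This rounding commutes with $\tau$. The algorithm has two further parameters, $\beta>0$ and $k_{\max}\ge1$.

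\emph{Step 1 (prediction).} The nodes compute $\theta^0$ in $N$ rounds. Node $i$ evaluates its residual $d_i:=\|b_i(\theta_i^0)-\bar b_i\|$.

\emph{Step 2 (local scales).} In $R+1$ rounds, they compute
\[
\rho_i:=\max_{\dist(i,i')\le R}d_{i'},
\]
and $\rho_\ell:=\max\{\rho_i,\rho_{i'}\}$ for each link $\ell$ between $i$ and $i'$.

\emph{Step 3 (grids).} Node $i$ restricts its belief to the pairs with
\[
\theta_i\in\theta_i^0+\rho_i\mathcal G(H),\qquad
\alpha_{ij}\in\alpha_{ij}^0+\rho_\ell\mathcal G(\Lambda H),
\]
where $\ell$ is the link at port $j$. We call such beliefs \emph{grid beliefs}. A grid with scale zero is a single point.

\emph{Step 4 (iteration).} Node $i$ starts with the point mass at $(\theta_i^0,\alpha_i^0)$. In round $k=0,\dots,k_{\max}-1$, it exchanges the vectors $\mu_{ij}$ with its neighbors and selects the first grid point that minimizes
\begin{align}
&c_i+\gamma\|\theta_i-\theta_i^0\|^2-\|e_i(\theta_i)-\E_{\mu_i}e_i\|^2\nonumber\\
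&\qquad+2\beta\sum_j\rho_\ell^2\,(\mu_{ij}-\tau\mu_{i'j'})(\alpha_{ij}).\label{eq:grad}
\end{align}
It multiplies $\mu_i$ by $k/(k+2)$ and adds mass $2/(k+2)$ at that point.

\emph{Step 5 (estimate).} Node $i$ outputs $\hat e_i:=\E_{\mu_i}e_i$.

The grid sizes are bounded independently of the data and the network. With $\rho:=(\rho_i)_i$ and $\iota:=\delta^2\|\rho\|^2$, we have
\begin{equation}\label{eq:scales}
\sum_\ell\rho_\ell^2\le D\|\rho\|^2,\qquad \iota\le\|d\|^2/R,
\end{equation}
because a ball of radius $R$ contains at most $(D+1)^R$ nodes. Let $F_{\min}$ be the minimum of $F$ over consistent grid beliefs.

\begin{lemma}\label{lem:fw}
One can choose $\beta,k_{\max}$, depending only on $n,N,D,\Lambda,\varepsilon,R$, such that $\hat e_i=\E_{\mu_i}e_i$ for some consistent grid belief $\mu$ with $F(\mu)\le F_{\min}+\iota$.
\end{lemma}

\begin{proof}
Let $n_\ell:=\|\mu_{ij}-\tau\mu_{i'j'}\|$ and $F^\beta:=F+\beta\sum_\ell\rho_\ell^2n_\ell^2$. Up to a constant, (\ref{eq:grad}) is the gradient of $F^\beta$ with respect to $\mu_i$. Step 4 is thus the Frank--Wolfe method \cite{frank,jaggi} for $F^\beta$ on the set of all grid beliefs.

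On a difference of two grid beliefs, the quadratic part of $F^\beta$ is at most
$W:=(4\Lambda^2H^2+8\beta D)\|\rho\|^2$.
By convexity, the optimality gap $G_k$ after $k$ rounds obeys
\[
G_{k+1}\le\frac{k}{k+2}G_k+\frac{4W}{(k+2)^2}.
\]
Induction gives $G_k\le4W/(k+2)$ for $k\ge1$. The penalty vanishes on consistent beliefs, so the last iterate satisfies $F^\beta\le F_{\min}+4W/(k_{\max}+2)$.

We now make this iterate consistent, for the analysis only. Let $Q$ be the size of $\mathcal G(\Lambda H)$ in dimension $2nN$. Select one end $(i,j)$ of each link. A maximal coupling gives a transition kernel that takes $\mu_{ij}$ to $\tau\mu_{i'j'}$ and changes $\alpha_{ij}$ with probability at most $\sqrt Q\,n_\ell/2$. Apply these kernels to the selected coordinates. The result $\mu$ is a consistent grid belief, and the laws of the $\theta_i$ are unchanged.

On the grid, $\|\alpha_{ij}-\sigma_{ij}(\theta_i)\|\le2\Lambda H\rho_\ell$. Hence link $\ell$ increases $F$ by at most
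\[
2K\Lambda^2H^2\sqrt Q\,\rho_\ell^2n_\ell\le\rho_\ell^2\big(\beta n_\ell^2+K^2\Lambda^4H^4Q/\beta\big).
\]
The first term is the penalty already contained in $F^\beta$. Therefore
\[
F(\mu)\le F_{\min}+\frac{4W}{k_{\max}+2}+\frac{DK^2\Lambda^4H^4Q}{\beta}\|\rho\|^2.
\]
Choose $\beta$ and then $k_{\max}$ so that each error term is at most $\delta^2\|\rho\|^2/2$.
\end{proof}

\subsection{Error bound}\label{sec:err}

The true trajectory may lie far outside the grids, since a large prediction error at a node need not cause a large residual nearby. We split the network into a part where the grids suffice and a part with negligible residual. The boundary is chosen by a layering argument, as in \cite{baker}.

\begin{lemma}\label{lem:cut}
For every $\chi\in\mathbb R^M_{\ge0}$, the nodes can be partitioned into $T$ and $S$ such that $\chi_i\le H\rho_i$ on $T$ and
\[
\|d\|_S^2\le2\|\chi\|^2/R,\qquad\|\chi\|_\partial^2\le2\|\chi\|^2/R,
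\]
where $\partial$ consists of the endpoints of the links between $T$ and $S$.
\end{lemma}

\begin{proof}
Let $\bar\chi_i^2:=\sum_{i'}(2D)^{-\dist(i,i')}\chi_{i'}^2$. At most $D^k$ nodes have distance $k$ from a given node, so $\|\bar\chi\|^2\le2\|\chi\|^2$. Let $T_0:=\{i:\bar\chi_i^2\le Rd_i^2\}$, and let $T_k$ consist of the nodes within distance $k$ of $T_0$.

For $i\in T_R$, some $i'\in T_0$ within distance $R$ gives $\chi_i^2\le(2D)^R\bar\chi_{i'}^2\le H^2\rho_i^2$. Outside $T_0$, we have $d_i^2<\bar\chi_i^2/R$. Thus every $T=T_k$ with $k\in\mathbb I_{[1,R]}$ has the first two properties. For this choice, $\partial\subseteq T_{k+1}\setminus T_{k-1}$. Each node belongs to at most two of these $R$ sets, so some $k$ also gives the third property.
\end{proof}

\begin{proposition}\label{prop:window}
There is $R$, depending only on $\Lambda,D,\kappa$, such that every solution $\theta^*$ of $\Sigma$ satisfies
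\[
\|e(\theta^*)-\hat e\|^2\le\kappa\|b(\theta^*)-\bar b\|^2.
\]
\end{proposition}

\begin{proof}
Let $J:=\|b(\theta^*)-\bar b\|$ and $J_X:=\|b(\theta^*)-\bar b\|_X$. The letter $C$ denotes constants that depend only on $\Lambda,D,\varepsilon$, and in particular not on $R$. Lemma~\ref{lem:lip} and (\ref{eq:scales}) give
\[
\|\theta^*-\theta^0\|\le\Lambda J,\quad\|d\|\le(1+\Lambda^2)J,\quad\iota\le CJ^2/R.
\]

\emph{The partition.} Take $\mu$ from Lemma~\ref{lem:fw} and set $s_i^2:=\E_{\mu_i}\|\theta_i-\theta_i^0\|^2$. Lemma~\ref{lem:var} implies $F_{\min}\ge0$ and $F(\mu)\ge\gamma\|s\|^2$. The point mass at $(\theta^0,\alpha^0)$ shows that $F_{\min}\le(1+\varepsilon)\|d\|^2$. Hence $\|s\|^2\le CJ^2$. Apply Lemma~\ref{lem:cut} with $\chi_i^2:=s_i^2+\|\theta_i^*-\theta_i^0\|^2$ to obtain
\begin{equation}\label{eq:small}
\|d\|_S^2+\|\chi\|_\partial^2\le CJ^2/R.
\end{equation}

For $X\in\{T,S\}$ and a consistent belief $\nu$, define $\nu^X$ as follows. Nodes outside $X$ receive the point mass at $(\theta_i^0,\alpha_i^0)$. Nodes in $X$ keep $\nu_i$, except that $\alpha_{ij}$ is replaced by $\alpha_{ij}^0$ on links between $T$ and $S$. Then $\nu^X$ is consistent, and it is a grid belief if $\nu$ is. Within $X$, the replacement affects only nodes in $\partial$, where it raises $c_i$ by at most $K\Lambda^2\|\theta_i-\theta_i^0\|^2$.

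We use this for $\mu$ and for the point mass $\nu_*$ at $(\theta^*,\sigma(\theta^*))$. In both cases, the total expected increase within $X$ is at most $K\Lambda^2\|\chi\|_\partial^2\le CJ^2/R$.

\emph{The error on $S$.} Since $F(\mu)\le F(\mu^T)+\iota$,
\[
\sum_{i\in S}F_i(\mu_i)\le(1+\varepsilon)\|d\|_S^2+CJ^2/R+\iota\le CJ^2/R.
\]
Next apply Lemma~\ref{lem:var} to $\mu^S$, with $\bar b_i$ replaced by $b_i(\theta_i^0)$ for $i\in T$. This changes only $\bar y$, so the data remain admissible. The nodes in $T$ now contribute zero, and hence
\[
\sum_{i\in S}F_i(\mu_i)\ge\gamma\|s\|_S^2-CJ^2/R.
\]
Together with Jensen's inequality, these two bounds give
\begin{equation}\label{eq:near}
\|\hat e-e(\theta^0)\|_S\le\Lambda\|s\|_S\le CJ/\sqrt R.
\end{equation}
For the admissible data $b(\theta^0)$, inequality (\ref{eq:central}) forces $e^{\rm c}=e(\theta^0)$. Applying (\ref{eq:robust}) with these data to $\nu_*^S$ yields
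\[
\|e(\theta^*)-e(\theta^0)\|_S^2\le(1+\varepsilon)(J_S+\|d\|_S)^2+CJ^2/R.
\]
With (\ref{eq:small}) and (\ref{eq:near}), we obtain
\begin{equation}\label{eq:S}
\|e(\theta^*)-\hat e\|_S^2\le(1+\varepsilon)J_S^2+CJ^2/\sqrt R.
\end{equation}

\emph{The error on $T$.} By (\ref{eq:small}) and $\gamma\|\theta^*-\theta^0\|^2\le\varepsilon J^2$,
\[
F(\nu_*^T)\le(1+\varepsilon)J_T^2+\varepsilon J^2+CJ^2/R.
\]
Since $\chi_i\le H\rho_i$ on $T$, the point carrying $\nu_*^T$ lies within the radii of all grids. Round it toward the grid centers to a grid point $(\theta',\alpha')$. The family $\alpha'$ is matched, because both ends of a link round in the same way. The rounding moves $\theta$ by at most $\sqrt\iota$ and $\alpha$ by at most $\sqrt{2D\iota}$. On point masses the variance vanishes, and $\sqrt F$ is $C$-Lipschitz in $(\theta,\alpha)$. The point mass $\nu$ at $(\theta',\alpha')$ is therefore a consistent grid belief with
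\begin{equation}\label{eq:comp}
F(\nu)\le(1+\varepsilon)J_T^2+\varepsilon J^2+CJ^2/\sqrt R.
\end{equation}
For $\lambda\in(0,1)$, the formula for the variance of a mixture gives
\begin{align*}
F_{\min}&\le F((1-\lambda)\mu+\lambda\nu)\\
&=(1-\lambda)F(\mu)+\lambda F(\nu)-\lambda(1-\lambda)\|\hat e-e(\theta')\|^2.
\end{align*}
Using $F(\mu)\le F_{\min}+\iota$ and $F_{\min}\ge0$, we find
\[
\|\hat e-e(\theta')\|^2\le\frac{\iota}{\lambda}+\frac{F(\nu)}{1-\lambda}.
\]
The infimum over $\lambda$ equals $(\sqrt\iota+\sqrt{F(\nu)})^2$. Since $\|e(\theta')-e(\theta^*)\|_T\le\Lambda\sqrt\iota$, it follows from (\ref{eq:comp}) that
\begin{equation}\label{eq:T}
\|e(\theta^*)-\hat e\|_T^2\le(1+\varepsilon)J_T^2+\varepsilon J^2+CJ^2/\sqrt R.
\end{equation}

Adding (\ref{eq:S}) and (\ref{eq:T}) bounds the squared error by $(1+2\varepsilon+C/\sqrt R)J^2$. Choose $R\ge(C/\varepsilon)^2$.
\end{proof}

\emph{Proof of Theorem~\ref{th:main}:}
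Choose $N\ge1$ with $\kappa p\eta^N\le\hat\eta^N$ and set $\hat x_0:=\bar x_0$. At time $t\ge1$, run Steps 1--5 on the last $N_t:=\min\{t,N\}$ samples with prior $\hat x_{t-N_t}$, and call the result $\hat x_t$. Only $N$ horizons occur, so this is a plug-and-play scheme of the claimed complexity.

Let $E_t:=\|x_t-\hat x_t\|^2$ and $P_k:=q\|w_k-\bar w_k\|^2+r\|y_k-\bar y_k\|^2$. We must show that
\begin{equation}\label{eq:final}
E_t\le\kappa p\hat\eta^tE_0+\kappa\sum_{k=0}^{t-1}\hat\eta^{t-k-1}P_k.
\end{equation}
This is trivial for $t=0$ and follows from Proposition~\ref{prop:window} for $t\in\mathbb I_{[1,N]}$. For $t>N$, the proposition gives
\[
E_t\le\hat\eta^NE_{t-N}+\kappa\sum_{k=t-N}^{t-1}\hat\eta^{t-k-1}P_k,
\]
and (\ref{eq:final}) follows by induction. \hfill$\blacksquare$

\emph{Proof of Theorem~\ref{th:iff}:}
Under (i), for each member, horizon, and input, the map $b(\theta)\mapsto e(\theta)$ is well defined and $1$-Lipschitz on the data of solutions. Its Kirszbraun extensions, together with $\hat x_0=\bar x_0$, form an observer with the same constants.

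Conversely, as in \cite{sontag}, feed an observer the data of a solution $\bar x$. Definition~\ref{def:obs} applied to $\bar x$ gives $\hat x_t=\bar x_t$. Applied to any other solution with the same input, it then gives (i) with the same constants. Finally, (ii) implies (iii) by Theorem~\ref{th:main}, and (iii) is a special case of (ii). \hfill$\blacksquare$

\begin{remark}
The total work per sample is linear in $M$, although the underlying moving horizon problem is nonconvex. The scheme uses the models and constants, but no Lyapunov function. Our bound on $B$ is far too large for implementation, so the theorems should be read as existence results.
\end{remark}

\begin{remark}
If the network is changed within the class, no program has to be redesigned. The nodes can restart simultaneously with their current estimates as priors. If changes are at least $N'$ samples apart, with $\kappa p\hat\eta^{N'}<1$, then (\ref{eq:final}) gives a contraction from one change to the next, up to the disturbances and the initial errors of new nodes.
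\end{remark}

\subsection{Verification}

In two important cases, covers require no additional analysis. The second is the small-gain condition of \cite[Thm.~2]{gatke}, written after scaling the local Lyapunov functions by the weights constructed there, and required to hold with common constants.

\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold. Statement (iii) of Theorem~\ref{th:iff} holds for any class $\mathcal N$ with one of the following properties.
\begin{itemize}
\item[(a)] All graphs are trees, and $\mathcal N$ is uniformly exponentially i-IOSS.
\item[(b)] All graphs are simple and $v_j=x$. There are common $C_1,C_2,C_3>0$ and $\lambda\in(0,1)$ such that each node has a function $V_i(x,\bar x)$ with $C_1\|x-\bar x\|^2\le V_i\le C_2\|x-\bar x\|^2$. For all inputs and all pairs of states, disturbances, and neighbor states, its value $V_i^+$ after one step satisfies
\begin{align*}
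V_i^+\le{}&(1-\lambda_i)V_i+\textstyle\sum_{i'}\gamma_{ii'}V_{i'}\\
&+C_3(\|\Delta w^{(i)}\|^2+\|\Delta y^{(i)}\|^2),
\end{align*}
where $\sum_{i'}\gamma_{i'i}\le\lambda_i-\lambda$ and both sums run over the neighbors of $i$.
\end{itemize}
\end{corollary}

\begin{proof}
The covers of members of $\mathcal N$ form a cover-closed class, so it suffices to verify (i) for them. In case (a), a cover is a disjoint union of copies of the tree, and their i-IOSS inequalities add up. In case (b), use $V_i$ at every copy of $i$. Each copy is joined to exactly one copy of each neighbor of $i$. Summing over the cover and iterating gives (i) with constants $(1-\lambda,C_2/C_1,C_3/C_1,C_3/C_1)$.
\end{proof}

The LMIs of \cite{gatke} give a finite sufficient test. We next show that no finite test is exact.

\begin{theorem}[undecidability]\label{th:undec}
Consider finite libraries of linear subsystems with rational coefficients, at most three states, and at most four ports, together with a list of permitted port pairs. No algorithm decides whether the class of permitted networks is uniformly exponentially i-IOSS, or equivalently, whether it satisfies (iii) of Theorem~\ref{th:iff}.
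\end{theorem}

The proof uses Hooper's theorem \cite{hooper}: it is undecidable whether a Turing machine is \emph{immortal}, meaning that it runs forever from some state and some arbitrary infinite tape content. This theorem and affine encodings of tapes were applied to the stability of saturated systems in \cite{blondel}. Here the subsystems are linear, so the required inequality tests must be carried out by the wiring. Notation in the proof is local.

\begin{proof}
\emph{Encoding.} Regard the tape as two infinite stacks over $\mathbb I_{[0,m-1]}$. Each step is described by one of finitely many rules $\omega$. A rule has an old and a new machine state, pops symbols $s_1,s_2$, and pushes words $W_1,W_2$.

Let $\phi_s(\xi):=(2s+\xi)/(2m)$, and let $\phi_W$ be the composition along a word $W$. The intervals $\phi_s([0,1])\subset[0,1]$ are disjoint. We say that $\omega$ applies to $(\xi_1,\xi_2)$ if $\phi_{s_l}^{-1}(\xi_l)\in[0,1]$ for $l=1,2$. It then replaces $\xi_l$ by $\phi_{W_l}(\phi_{s_l}^{-1}(\xi_l))$. A \emph{real run} is a sequence of such steps with matching machine states.

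Encoding stacks by nested intervals turns machine runs into real runs. Conversely, decode $\xi\in\phi_s([0,1])$ as $s$ followed by the decoding of $\phi_s^{-1}(\xi)$, and decode all other points as $00\cdots$. This turns real runs into machine runs of the same length. By compactness of the space of tapes, a machine that is not immortal has no run with $L_0$ steps, for some $L_0$.

For $X=(\xi_0,\xi_1,\xi_2)$, let $A_\omega$ be the invertible matrix that preserves $\xi_0$ and acts as the affine map of $\omega$ when $\xi_0=1$. For $l\in\{1,2\}$ and $b\in\{0,1\}$, define
\begin{align*}
P_{\omega l}X&:=(\xi_0,\ 2m\xi_l-2s_l\xi_0),\\
E_b(\zeta_0,\zeta_1)&:=\tfrac34(\zeta_0,\ 2\zeta_1-b\zeta_0).
\end{align*}

\emph{Library.} Every node has dynamics $x_{t+1}=x_t$ and sends its state through all ports. An \emph{exit} with matrix $A$ is a port $j$ that contributes $z_j-Ax$ to the output. An \emph{entry} is a port that contributes nothing. The types are:
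\begin{itemize}
\item a rule node for each $\omega$, with state in $\mathbb R^3$, one entry, and exits with matrices $A_\omega,P_{\omega1},P_{\omega2}$;
\item a test node for each $b$, with state in $\mathbb R^2$, one entry, and one exit with matrix $E_b$;
\item end nodes with state in $\mathbb R^2$ or $\mathbb R^3$, one entry, and $y=x$;
\item a start node with scalar state, one port, and $y=x$.
\end{itemize}
An $A_\omega$-exit may be joined to a three-dimensional end node, or to the entry of a rule node whose old machine state is the new state of $\omega$. Any other exit may be joined to the entry of a test node or of a two-dimensional end node. A start node may be joined to the entry of a rule node.

States are constant and outputs are linear. Uniform exponential i-IOSS is therefore equivalent to
\begin{equation}\label{eq:static}
\|x\|\le C\|y\|
\end{equation}
for all states of all permitted networks, with a common $C$. Below, $C$ denotes constants depending only on the machine.

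\emph{An immortal machine violates (\ref{eq:static}).} Place a real run with $k$ steps on a chain of $k$ rule nodes, with $\xi_0=1$. At each $P$-exit attach $k$ test nodes. Following binary expansions, choose their types and states so that successive states are related by $E_b$ and have the form $(3/4)^l(1,\zeta)$ with $\zeta\in[0,1]$. Close all chains with start and end nodes in the zero state. Only the exits leading to end nodes give nonzero outputs. Thus $\|x\|^2\ge k$, whereas $\|y\|^2\le3+4k(9/16)^k$.

\emph{Every other machine satisfies (\ref{eq:static}).} Let $\psi(\zeta)$ be the distance from $\zeta_1$ to the segment between $0$ and $\zeta_0$. This function is $2$-Lipschitz, satisfies $\psi(\zeta)\le\|\zeta\|$, and obeys
\[
\psi(E_b\zeta)=\tfrac32\dist\big(\zeta_1,\zeta_0[\tfrac b2,\tfrac{b+1}2]\big)\ge\tfrac32\psi(\zeta).
\]
Every entry has exactly one link. Hence each $P$-exit leads through a chain of test nodes to an end node, and these chains are disjoint. For a rule node $i$, let $Y_i$ be the norm of the outputs of $i$, of its two chains including their end nodes, and of its $A$-successor if that is an end node. Then $\sum_iY_i^2\le\|y\|^2$.

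A test node with state $\zeta$, output $y'$, and successor state $\zeta'$ satisfies $\psi(\zeta)\le\frac23(\psi(\zeta')+2\|y'\|)$. Iterating along a chain gives, for a rule node $i$ of type $\omega$ with state $X_i$,
\begin{equation}\label{eq:test}
\psi(P_{\omega l}X_i)\le CY_i,\qquad l=1,2.
\end{equation}

For rules $\omega_1,\dots,\omega_{L_0}$ with matching machine states, consider
\[
\sum_{k<L_0}\|X^{k+1}-A_{\omega_k}X^k\|+\sum_{k\le L_0}\sum_{l=1}^2\psi(P_{\omega_kl}X^k).
\]
This function of $(X^1,\dots,X^{L_0})$ is continuous and positively homogeneous. At a zero, all $X^k$ have the same $\xi_0$. If $\xi_0\ne0$, division by $\xi_0$ produces a real run with $L_0$ steps, which is impossible. If $\xi_0=0$, the second sum forces all $X^k=0$. There are finitely many rule sequences, so the function is at least $\|X^1\|/C$.

Starting with $i$, follow $A$-exits through $L_0$ rule nodes, allowing repetitions. By (\ref{eq:test}), $\|X_i\|$ is at most $C$ times the sum of their $Y$-values. If an end node is reached earlier, the same bound follows from invertibility of the $A_\omega$. Each rule node is the $k$th successor of at most one rule node. Squaring and summing thus gives $\|X\|\le C\|y\|$ for the stacked states $X$ of the rule nodes.

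Finally, let $Z_0$ and $Z_1$ stack the first and second coordinates of all test nodes, including any on cycles. Comparing each test node with its predecessor and its successor, respectively, gives
\begin{align*}
\|Z_0\|&\le\tfrac34\|Z_0\|+\sqrt2\|X\|+\|y\|,\\
\tfrac32\|Z_1\|&\le\|Z_1\|+\tfrac34\|Z_0\|+2\|y\|.
\end{align*}
The remaining nodes have $x=y$, so (\ref{eq:static}) holds. Hooper's theorem completes the proof.
\end{proof}

\begin{remark}
Feasibility of finitely many LMIs with rational data is decidable. Hence no procedure that computes such LMIs from the library and its port list gives a necessary and sufficient test. Some conservatism is unavoidable in any such refinement of the verification in \cite{gatke}.
\end{remark}

\section{EXAMPLES}\label{sec:ex}

\subsection{Closure under covers cannot be omitted}

By \cite{lps}, there are $6$-regular simple graphs of arbitrarily large girth whose adjacency eigenvalues are all at least $-2\sqrt5$. On each, place scalar subsystems with $x_{t+1}=x_t$, $v_j=x$, and the outputs
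\[
x-\operatorname{sat}(x),\quad \mathrm e^{2\pi\mathrm ix},\quad \mathrm e^{2\pi\mathrm i(x+z_j)/3},\quad j\in\mathbb I_{[1,6]}.
\]
Here $\operatorname{sat}$ is the projection onto $[0,2]$, and $\mathbb C$ is identified with $\mathbb R^2$. Assumption~\ref{as} holds.

\emph{This class is uniformly exponentially i-IOSS.} Let $\Delta:=x-\bar x$ and $s_i:=\sin(2\pi\Delta_i/3)$. On a link,
\[
|s_i+s_{i'}|\le2|\sin(\pi(\Delta_i+\Delta_{i'})/3)|,
\]
and the right-hand side is the modulus of the corresponding output difference. Summing squares over the links and using the eigenvalue bound gives $(6-2\sqrt5)\|s\|^2\le\|\Delta y\|^2$.

If $|\Delta_i|\ge5/2$, the first output differs by at least $|\Delta_i|/5$. On $[-5/2,5/2]$, we have $|\Delta_i|\le C(|\sin\pi\Delta_i|+|s_i|)$, since the only common zero of the two sines there is the simple zero at the origin. The second output differs by $2|\sin\pi\Delta_i|$. Altogether $\|\Delta\|\le C\|\Delta y\|$, with $C$ independent of the graph.

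\emph{No observer with $B$ rounds per sample has common constants,} even if all nodes know the graph and their position in it. Choose $x$ uniformly from $\{0,1,2\}^M$, and let $\bar x_0=0$ and $\bar y=y$. The estimate of node $i$ at time $t$ depends only on sums modulo $3$ along links in the ball of radius $Bt+1$ around $i$.

For sufficiently large girth, this ball is a tree. Adding $(-1)^{\dist(i,i')}$ modulo $3$ at each of its nodes $i'$ preserves these sums and shifts $x^{(i)}$ cyclically. Given the available data, $x^{(i)}$ is therefore uniform, and $\E\|x_t-\hat x_t\|^2\ge2M/3$. The observer bound requires $\E\|x_t-\hat x_t\|^2\le5p\eta^tM/3$. Choosing first $t$ and then the girth large gives a contradiction.

This agrees with Theorem~\ref{th:main}. On the bipartite double cover, the zero state has the same outputs as the state equal to $1$ on one side and $2$ on the other.

\subsection{Several rounds per sample are needed}

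For $\vartheta\in(0,1)$, consider disjoint unions of rings with
\[
x^{(i)}_{t+1}=2x_t^{(i)},\qquad y_t^{(i)}=x_t^{(i)}-\vartheta x_t^{(i+1)}.
\]
This class is cover-closed and satisfies $\|y\|\ge(1-\vartheta)\|x\|$. Theorem~\ref{th:iff} thus provides a plug-and-play observer for every $\vartheta$.

Suppose such an observer uses $B$ rounds per sample. On a long ring, let $x_0^{(i)}=\vartheta^{-i}$ for $|i|\le Bt+1$ and $x_0^{(i)}=0$ otherwise, with $\bar x_0=0$ and $\bar y=y$. All data within distance $Bt$ of node $0$ vanish, so its estimate at time $t$ is zero, as for the zero solution. Hence
\[
4^t\le p\eta^t\vartheta^{-2(Bt+1)}/(1-\vartheta^2).
\]
Letting $t\to\infty$ gives $B>\ln2/\ln(1/\vartheta)$. The number of rounds must therefore depend on the detectability constants, although it need not depend on $M$.

\section{CONCLUSION}\label{sec:con}

For cover-closed classes of globally Lipschitz networks with bounded degree and subsystem dimension, uniform exponential i-IOSS is exactly the condition for plug-and-play state estimation. Restricting the observer to local models and boundedly many local messages costs arbitrarily little in the rate and gains guaranteed over the class. This includes uniformly detectable trees and networks certified by a uniform Lyapunov small-gain condition. Without closure under covers the equivalence fails, and the condition itself is undecidable even for finite linear libraries. Finding practical bounds on the local effort, and treating state constraints, remain open.

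\end{document}
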